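\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Stability Proof for the Geodesic Control\\ of Tethered Quadrotors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the cascade controller of Nguyen, Nicotra, and Garone for a tethered quadrotor. Their main theorem states that, for a rigid cable, the desired position is locally asymptotically stable if the proportional attitude gain is large and the derivative attitude gain scales as its square root. A short, self-contained proof is given. Each loop is assigned its mechanical energy plus a multiple of the square of its own command, and the sum is a strict Lyapunov function. Neither input-to-state stability nor a small gain or singular perturbation theorem is needed. The proof applies to every set-point at which the attitude reference is nonsingular, which includes all set-points above the ground. It covers both the exact and the regularized geodesic feedback.
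\end{abstract}

\section{Introduction}

A tether can power an unmanned aerial vehicle (UAV) from the ground, but a taut tether also confines the vehicle to a sphere. Nguyen, Nicotra, and Garone \cite{note,journal} control this system with two nested proportional-derivative (PD) loops. The outer loop pulls the UAV along a great circle, and the inner loop turns the thrust toward the requested force. Their main result \cite[Theorem~1]{note} is that the interconnection is asymptotically stable when the inner loop is stiff enough. As in the planar case \cite{planar}, the argument establishes input-to-state stability of each loop, estimates two asymptotic gains, and applies the small gain theorem with restrictions.

Related controllers have been analyzed by singular perturbations \cite{bertrand,lee}. In particular, Lee \cite{lee} treats a tethered quadrotor in a few lines, once both loops are known to be exponentially stable. That property fails for the regularized feedback of \cite{note}, and linearization is then inconclusive as well (Remark~\ref{rem:mu}). The recent proof of Lopez \cite{lopez} for free flight relies on feedforward of the desired angular velocity and acceleration, which the controller of \cite{note} does not have.

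In this note, the theorem is proved by Lyapunov's direct method alone. The idea is to measure each loop by its \emph{velocity and command}, rather than by its position error and velocity. The energy dissipates the velocity, the squared command dissipates the command, and the same quantities bound the coupling between the loops. The resulting function is a sum of nonnegative terms. There is no need to compute the derivative of the geodesic direction, to compare arcs with chords, or to estimate an asymptotic gain.

The ingredients are classical. Energy functions corrected by a cross term appear in Koditschek \cite{kod}, in Wen and Kreutz-Delgado \cite{wen} for the attitude, and in Bullo, Murray, and Sarti \cite{bullo} for the sphere. They are also used in \cite{note}, and expanding our squared commands produces the same cross terms. Squaring the vector field is Krasovskii's device \cite{kras}, and our torque variable resembles the sliding variable of \cite{lopez}. Adding the functions of a slow and a fast subsystem follows Saberi and Khalil \cite{saberi}. The contribution here is the choice of variables that makes this calculation short for the tethered UAV.

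\section{Problem Statement}

The model is that of \cite{note}:
\begin{equation}\label{eq:model}
\begin{gathered}
\dot p=v,\qquad m\dot v=TR\hat z-mg\hat z-N\hat r,\qquad \|p\|=L,\\
\dot q=\tfrac12\,q\otimes\omega,\qquad J\dot\omega=-\omega\times J\omega+\tau .
\end{gathered}
\end{equation}
Here $m>0$ is the mass, $J=J^T>0$ the inertia, $g>0$ the gravitational acceleration, $\hat z$ the upward unit vector, $L>0$ the cable length, and $\hat r=p/L$. The unit quaternion $q$ represents the attitude $R\in SO(3)$, and $\omega$ is the body angular velocity. In the quaternion product $\otimes$, vectors are read as imaginary quaternions. The inputs are the thrust $T$ and the torque $\tau$. The cable is \emph{rigid}, meaning that the reaction $N$ takes whatever value keeps $\|p\|=L$.

The goal is to stabilize a constant position $p_d$ with $\|p_d\|=L$. The thrust limit and the taut cable condition are
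\begin{equation}\label{eq:constraints}
0\le T\le T_{max},\qquad T_c:=\langle TR\hat z-mg\hat z,\hat r\rangle\ge T_{c,min},
\end{equation}
where $T_{c,min}\ge0$.

\section{Onboard Control}

We recall the controller of \cite{note} one loop at a time.

\subsection{Ideal Attitude Dynamics}

Let $\sigma=L\arccos(\langle p,p_d\rangle/L^2)$ be the great-circle distance to $p_d$, and let $n=(p\times p_d)\times p$. The outer loop requests the force $F$ defined by
\begin{equation}\label{eq:force}
f=K_{p,t}\,\sigma\,\frac{n}{\max\{\|n\|,\mu\}},\qquad
u=f-K_{d,t}v,\qquad
F=u+mg\hat z+T_p\hat r,
\end{equation}
where $K_{p,t},K_{d,t}>0$ and $T_{c,min}<T_p<T_{max}-mg$. The vectors $v$, $f$, and $u$ are tangent to the sphere. The law is defined in \cite{note} with $\mu>0$, whereas the calculations there take the geodesic direction to be a unit vector, which corresponds to $\mu=0$. We allow any $\mu\ge0$, with $f(p_d)=0$.

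The thrust is $T=\|F\|$. The desired attitude $R_d$ is a constant yaw $\psi$ followed by the minimal rotation from $\hat z$ to $F/T$, so that $TR_d\hat z=F$. Its quaternion is
\begin{equation}\label{eq:qd}
q_d=\frac{(T+F_z,\ \hat z\times F)}{\sqrt{2T(T+F_z)}}\otimes
\Bigl(\cos\frac\psi2,\ \hat z\sin\frac\psi2\Bigr).
\end{equation}
For this reference to be nonsingular at the set-point, we assume throughout that
\begin{equation}\label{eq:regular}
F^*:=mg\hat z+T_p\,p_d/L\quad\text{is not a nonpositive multiple of }\hat z .
\end{equation}
This fails only if $p_d=-L\hat z$ and $T_p\ge mg$. That position is directly below the ground anchor, outside the range of polar angles considered in \cite{note}.

If $R=R_d$, the tangential force on the UAV is $u$. The first lemma shows that $u$ acts as a spring and a damper.

\begin{lemma}\label{lem:spring}
In the manifold $\{\|p\|=L,\ \langle p,v\rangle=0\}$, the point $(p_d,0)$ has a compact neighborhood $\mathcal D$ on which:
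\begin{enumerate}
\item[(i)] $f=-\nabla U$ for a function $U(p)\ge0$ on the sphere, and each of $f$ and $U$ vanishes exactly at $p=p_d$;
\item[(ii)] $f$, $T$, and $q_d$ have Lipschitz first derivatives in $(p,v)$, and $T<T_{max}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<\sigma<\pi L$, we have $\|n\|=L^3\sin(\sigma/L)$ and $\nabla\sigma=-n/\|n\|$. Hence $f=-h(\sigma)\nabla\sigma$ for a continuous $h$ with $0<h(\sigma)\le K_{p,t}\sigma$, and $U=\int_0^\sigma h$ gives (i).

Near $p_d$, we have $\sigma=L\arcsin(\|n\|/L^3)=\rho\|n\|$, where $\rho$ is a convergent power series in $\|n\|^2$. Thus, near $p_d$,
\begin{equation}\label{eq:local}
f=K_{p,t}\,\rho\,n\quad\text{if }\mu=0,\qquad
f=K_{p,t}\,\rho\,\|n\|\,n/\mu\quad\text{if }\mu>0 .
\end{equation}
Both expressions have Lipschitz first derivatives. By \eqref{eq:regular}, $T$ and $q_d$ are smooth functions of $F$ near $F^*$. Finally, $\|F^*\|\le mg+T_p<T_{max}$.
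\end{proof}

\begin{remark}\label{rem:mu}
If $\mu>0$, then $f=O(\sigma^2)$ by \eqref{eq:local}. The ideal outer loop linearizes to $m\ddot\xi=-K_{d,t}\dot\xi$, which has zero eigenvalues, so it is not exponentially stable. For this reason, no quadratic lower bound on $U$ is used below.
\end{remark}

\subsection{Presence of Attitude Dynamics}

\subsubsection{Inner and Outer Loop Dynamics}

Let $\tilde q=(\tilde q_0,e)=q^{-1}\otimes q_d$ be the quaternion of the attitude error $\tilde R=R^TR_d$. The inner loop applies
\begin{equation}\label{eq:torque}
\tau=K_{p,q}e-K_{d,q}\omega,\qquad K_{p,q}=k^2,\qquad K_{d,q}=ck,
\end{equation}
where $k>0$, and $c>0$ is the fixed constant in $K_{d,q}\propto\sqrt{K_{p,q}}$. In terms of the scaled velocity $w=\omega/k$ and the scaled command $s=\tau/k^2$,
\begin{equation}\label{eq:inner}
J\dot w=k\,(s-w\times Jw),\qquad s=e-cw .
\end{equation}
Define $\omega_d$ by $\dot q_d=\frac12q_d\otimes\omega_d$. Then $2\dot{\tilde q}=\tilde q\otimes\omega_d-\omega\otimes\tilde q$. Taking the real part and the norm gives
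\begin{equation}\label{eq:kin}
2\dot{\tilde q}_0=\langle e,kw-\omega_d\rangle,\qquad
2\|\dot e\|\le k\|w\|+\|\omega_d\| .
\end{equation}

For the outer loop, write $TR\hat z=F+\delta$ with $\delta=T(R-R_d)\hat z$, and let $\Pi=I-\hat r\hat r^T$. The tangential acceleration follows from \eqref{eq:model}, and the radial one from differentiating $\langle p,v\rangle=0$:
\begin{equation}\label{eq:outer}
m\dot v=u+\Pi\delta-\frac{m\|v\|^2}{L}\,\hat r,\qquad u=f-K_{d,t}v .
\end{equation}

We collect the velocity and the command of each loop in
\[
x=(v,u),\qquad y=(w,s).
\]
From now on, all estimates hold for $(p,v)\in\mathcal D$ and arbitrary $q$ and $\omega$. The letter $C$ denotes positive constants that may change from one occurrence to the next and \emph{do not depend on $k$}. The second lemma bounds the signals that couple the loops.

\begin{lemma}\label{lem:coupling}
We have $\|e\|\le C\|y\|$, $\|\delta\|\le C\|y\|$, and $\|\omega_d\|\le C(\|x\|+\|y\|)$.
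\end{lemma}

\begin{proof}
The first bound follows from $e=s+cw$. If $\tilde\zeta$ is the rotation angle of $\tilde R$, then
\[
\|\delta\|\le T\|I-\tilde R\|=2T\,|\sin(\tilde\zeta/2)|\le2T_{max}\|e\|,
\]
which gives the second. Since $v$ and the derivative of $q_d(p,v)$ are bounded on $\mathcal D$, \eqref{eq:outer} yields
\[
\|\omega_d\|=2\|\dot q_d\|\le C(\|v\|+\|\dot v\|)\le C(\|v\|+\|u\|+\|\delta\|),
\]
which gives the third.
\end{proof}

\subsubsection{Stability Properties}

To each loop, we assign its energy plus a multiple of its squared command:
\begin{align}
V_{in}&=2(1-\tilde q_0)+\tfrac12\langle w,Jw\rangle+\tfrac\eta2\langle s,Js\rangle,\label{eq:Vin}\\
V_{out}&=U(p)+\tfrac m2\|v\|^2+\tfrac{\epsilon m}2\|u\|^2.\label{eq:Vout}
\end{align}
The first proposition shows that the dissipation of the inner loop grows with $k$, whereas its sensitivity to $\omega_d$ does not.

\begin{proposition}\label{prop:inner}
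There are $\eta,a_{in}>0$, independent of $k$, such that
\[
\dot V_{in}\le-a_{in}k\|y\|^2+C\|y\|\,\|\omega_d\| .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:inner}.
\end{proof}

The second proposition is the counterpart for the outer loop.

\begin{proposition}\label{prop:outer}
There are $\epsilon,a_{out}>0$, independent of $k$, such that
\[
\dot V_{out}\le-a_{out}\|x\|^2+C\|x\|\,\|\delta\| .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:outer}.
\end{proof}

It remains to add the two inequalities and apply Lyapunov's theorem \cite[Theorem~4.1]{khalil}: an equilibrium of a locally Lipschitz system is asymptotically stable if some $C^1$ function $V$ vanishes there and satisfies $V>0$ and $\dot V<0$ at all other points of a neighborhood.

\begin{theorem}[{\cite[Theorem~1]{note}}]\label{thm:main}
Let the rigid-cable system \eqref{eq:model} be controlled by \eqref{eq:force}, \eqref{eq:qd}, and \eqref{eq:torque}, with a set-point satisfying \eqref{eq:regular}. Fix any $K_{p,t},K_{d,t},c>0$ and $\mu\ge0$, and let $K_{d,q}=c\sqrt{K_{p,q}}$. For all sufficiently large $K_{p,q}$, the equilibrium $p=p_d$, $v=0$, $\tilde q=(1,0)$, $\omega=0$ is locally asymptotically stable.
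\end{theorem}

\begin{proof}
The function $V=V_{out}+V_{in}$ is $C^1$, is a sum of nonnegative terms, and vanishes exactly at the equilibrium. Let $a=\min\{a_{in},a_{out}\}$. By Propositions~\ref{prop:inner} and~\ref{prop:outer} and Lemma~\ref{lem:coupling}, there is $b>0$, independent of $k$, such that
\begin{equation}\label{eq:sum}
\begin{aligned}
\dot V&\le-a\|x\|^2-ak\|y\|^2+b\|x\|\,\|y\|+b\|y\|^2\\
&\le-\frac a2\|x\|^2-\Bigl(ak-b-\frac{b^2}{2a}\Bigr)\|y\|^2 .
\end{aligned}
\end{equation}
For $k>b/a+b^2/(2a^2)$, we therefore have $\dot V<0$ unless $x=y=0$. Now $x=0$ means $v=f=0$, so that $p=p_d$, and $y=0$ means $\omega=e=0$. In the region $\tilde q_0>0$, the only such point is the equilibrium. Lyapunov's theorem applies.
\end{proof}

\begin{remark}
Two signs above differ from those printed in \cite{note}. First, the rotation axis in \eqref{eq:qd} appears there as $(F_y,F_x,0)$, but the requirement $TR_d\hat z=F$ calls for $\hat z\times F=(-F_y,F_x,0)$. Second, the error kinematics appear there as $\dot{\tilde q}=\frac12E(\tilde q)(\omega-\omega_d)$, where $E(\tilde q)$ has orthonormal columns and first row $-e^T$. Our proof uses the kinematics only through \eqref{eq:kin}, which that equation satisfies with $-\tilde q_0$ in place of $\tilde q_0$. The theorem thus also holds for the printed kinematics, at $\tilde q=(-1,0)$, which represents the same attitude $\tilde R=I$.
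\end{remark}

\section{Constraints and Domain of Attraction}

At the equilibrium, $0<T<T_{max}$ and $T_c=T_p>T_{c,min}$. By continuity and Theorem~\ref{thm:main}, every solution that starts close enough to it satisfies \eqref{eq:constraints} at all times.

Since the estimates place no restriction on the attitude, they also give the following addition to the theorem. Here the cable is rigid, and no claim is made about its tension during the transient.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, the point $(p_d,0)$ has a neighborhood $\mathcal D_0$, independent of $k$, with the following property for all sufficiently large $k$. Every solution with $(p(0),v(0))\in\mathcal D_0$, $\|\omega(0)\|\le k$, and any initial attitude satisfies $T<T_{max}$ at all times, and $(p,v,\tilde R,\omega)\to(p_d,0,I,0)$.
\end{corollary}

\begin{proof}
For $k\ge1$, the function $W=V_{out}+k^{-1/2}V_{in}$ satisfies \eqref{eq:sum} with $\sqrt k$ in place of $k$. Thus, for large $k$, we have $\dot W\le0$, with equality only if $x=y=0$. Let $3\gamma>0$ be the minimum of $V_{out}$ on $\partial\mathcal D$, and let $\mathcal D_0=\{(p,v)\in\mathcal D:V_{out}<\gamma\}$. The set of states with $(p,v)\in\mathcal D$ and $W\le2\gamma$ is compact and avoids $\partial\mathcal D$, so it is positively invariant. For large $k$ it contains the stated initial conditions, because $V_{in}\le C$ when $\|w\|\le1$. By LaSalle's principle \cite[Theorem~4.4]{khalil}, solutions in a compact positively invariant set on which $\dot W\le0$ approach $\{\dot W=0\}$. On that set, $p=p_d$ and $v=e=\omega=0$.
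\end{proof}

\section{Conclusions}

Local asymptotic stability of the geodesic cascade controller, for a rigid cable and a sufficiently stiff inner loop, follows from one Lyapunov function made of the two energies and the two squared commands. Because the argument does not require exponential stability of the outer loop, it treats the exact and the regularized feedback together.

\begin{thebibliography}{99}

\bibitem{note} T.~W. Nguyen, M.~M. Nicotra, and E.~Garone, ``Technical Note for `A Geodesic Approach for the Control of Tethered Quadrotors','' arXiv:1902.08878, 2019.

\bibitem{journal} T.~W. Nguyen, M.~M. Nicotra, and E.~Garone, ``Geodesic Approach for the Control of Tethered Quadrotors,'' \emph{Journal of Guidance, Control, and Dynamics}, Vol.~43, No.~4, 2020, pp.~854--862.

\bibitem{planar} M.~M. Nicotra, R.~Naldi, and E.~Garone, ``Nonlinear Control of a Tethered UAV: The Taut Cable Case,'' \emph{Automatica}, Vol.~78, 2017, pp.~174--184. arXiv:1610.00348.

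\bibitem{bertrand} S.~Bertrand, N.~Gu\'enard, T.~Hamel, H.~Piet-Lahanier, and L.~Eck, ``A Hierarchical Controller for Miniature VTOL UAVs: Design and Stability Analysis Using Singular Perturbation Theory,'' \emph{Control Engineering Practice}, Vol.~19, 2011, pp.~1099--1108.

\bibitem{lee} T.~Lee, ``Geometric Controls for a Tethered Quadrotor UAV,'' arXiv:1509.02570, 2015.

\bibitem{lopez} B.~T. Lopez, ``New Insights into Cascaded Geometric Flight Control: From Performance Guarantees to Practical Pitfalls,'' arXiv:2512.24377.

\bibitem{kod} D.~E. Koditschek, ``The Application of Total Energy as a Lyapunov Function for Mechanical Control Systems,'' \emph{Contemporary Mathematics}, Vol.~97, 1989, pp.~131--157.

\bibitem{wen} J.~T.-Y. Wen and K.~Kreutz-Delgado, ``The Attitude Control Problem,'' \emph{IEEE Transactions on Automatic Control}, Vol.~36, No.~10, 1991, pp.~1148--1162.

\bibitem{bullo} F.~Bullo, R.~M. Murray, and A.~Sarti, ``Control on the Sphere and Reduced Attitude Stabilization,'' \emph{IFAC Symposium on Nonlinear Control Systems Design}, 1995.

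\bibitem{kras} N.~N. Krasovskii, \emph{Stability of Motion}, Stanford University Press, 1963.

\bibitem{saberi} A.~Saberi and H.~K. Khalil, ``Quadratic-Type Lyapunov Functions for Singularly Perturbed Systems,'' \emph{IEEE Transactions on Automatic Control}, Vol.~29, No.~6, 1984, pp.~542--550.

\bibitem{khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:inner}}\label{app:inner}

The gyroscopic term $w\times Jw$ is orthogonal to $w$. Hence \eqref{eq:inner} and \eqref{eq:kin} give
\begin{align*}
\frac{d}{dt}\Bigl[2(1-\tilde q_0)+\tfrac12\langle w,Jw\rangle\Bigr]
&=-ck\|w\|^2+\langle e,\omega_d\rangle,\\
\frac{d}{dt}\Bigl[\tfrac12\langle s,Js\rangle\Bigr]
&=-ck\|s\|^2+ck\langle e,w\times Jw\rangle+\langle s,J\dot e\rangle .
\end{align*}
Let $\lambda=\|J\|$ and $\beta=c\lambda+\lambda^2/(8c)$. By $\|e\|\le1$, \eqref{eq:kin}, and Young's inequality, the second derivative displayed above is at most
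\[
-ck\|s\|^2+ck\lambda\|w\|^2+\tfrac\lambda2\|s\|\bigl(k\|w\|+\|\omega_d\|\bigr)
\le-\tfrac{ck}2\|s\|^2+\beta k\|w\|^2+\tfrac\lambda2\|s\|\,\|\omega_d\| .
\]
With $\eta=c/(2\beta)$, we obtain
\[
\dot V_{in}\le-\tfrac{ck}2\bigl(\|w\|^2+\eta\|s\|^2\bigr)
+\bigl(\|e\|+\tfrac{\eta\lambda}2\|s\|\bigr)\|\omega_d\| .
\]
Since $\|e\|\le C\|y\|$, this is the claim with $a_{in}=\frac c2\min\{1,\eta\}$. \qed

\section{Proof of Proposition \ref{prop:outer}}\label{app:outer}

The vectors $v$ and $u$ are orthogonal to $\hat r$, and $\dot U=-\langle f,v\rangle$. Hence \eqref{eq:outer} gives
\begin{align*}
\frac{d}{dt}\Bigl[U+\tfrac m2\|v\|^2\Bigr]&=-K_{d,t}\|v\|^2+\langle v,\delta\rangle,\\
\frac{d}{dt}\Bigl[\tfrac m2\|u\|^2\Bigr]&=-K_{d,t}\|u\|^2-K_{d,t}\langle u,\delta\rangle+m\langle u,\dot f\rangle .
\end{align*}
Since $f$ depends only on $p$, Lemma~\ref{lem:spring} provides $\ell>0$ with $\|\dot f\|\le\ell\|v\|$ on $\mathcal D$. By Young's inequality,
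\[
m\langle u,\dot f\rangle\le\frac{K_{d,t}}2\|u\|^2+\frac{m^2\ell^2}{2K_{d,t}}\|v\|^2 .
\]
With $\epsilon=K_{d,t}^2/(m\ell)^2$, we obtain
\[
\dot V_{out}\le-\tfrac12K_{d,t}\bigl(\|v\|^2+\epsilon\|u\|^2\bigr)
+\langle v-\epsilon K_{d,t}u,\ \delta\rangle .
\]
This is the claim with $a_{out}=\frac12K_{d,t}\min\{1,\epsilon\}$. \qed

\end{document}
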